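\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\toP}{\overset{\PP}{\to}}

\title{On the curvature threshold for the Kolmogorov--Feller weak law of large numbers for the Fr\'echet mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider i.i.d.\ data that are geodesically symmetric about a point $\mu$ of a complete Riemannian manifold, where all geodesics through $\mu$ are minimizing and the reflection in $\mu$ is an isometry. Under the Kolmogorov--Feller tail condition, sample Fr\'echet means converge to $\mu$ in probability if the Ricci curvature at distance $r$ from $\mu$ is at least $-Ce^{Cr}$. Non-positive curvature is not needed. The exponential rate is exact: in every dimension $k\ge3$ we construct a counterexample for each nondecreasing curvature bound $\kappa\ge1$ that is not exponentially bounded. Surfaces need no curvature bound. For $k\ge4$ and unrestricted curvature, every radial distribution with infinite mean occurs in a counterexample.
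\end{abstract}

Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables, symmetric about $\mu$. By the Kolmogorov--Feller weak law \citep[Section VII.7]{feller}, their sample mean converges to $\mu$ in probability exactly when
\begin{equation}\label{eq:KF}
n\PP(d(X_1,\mu)>n)\to0\quad\mbox{as } n\to\infty,
\end{equation}
where $d$ is the usual distance. Condition \eqref{eq:KF} allows an infinite first moment. Whether it remains sufficient in another space depends on the geometry of that space. Among Banach spaces, it is sufficient precisely in those of stable type one \citep{marcus,ledoux}.

In a metric space $(M,d)$, the sample mean is replaced by a sample Fr\'echet mean
$$
\mu_n\in\operatorname*{argmin}_{m\in M}\frac1n\sum_{i=1}^nd^2(X_i,m).
$$
When the first moment is finite, curvature is irrelevant to its consistency. Following \citet{ziezold} and \citet{bp}, \citet{schotz22} proved a strong law under a first moment in every space with compact closed balls, and \citet{jaffe} extended it to many infinite-dimensional spaces. Curvature and entropy conditions enter this literature mainly through uniqueness and rates of convergence \citep{sturm,schotz19,ahidar,bbs,schotz26}.

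\citet{leejung} went below the first moment. They proved that \eqref{eq:KF} implies $\mu_n\toP\mu$ for geodesically symmetric data on a non-compact symmetric space. Their argument has two geometric inputs. The reflection in $\mu$ identifies the limit. Non-positive curvature bounds $d(\mu_n,\mu)$ by the norm of the sample mean in the tangent space at $\mu$.

We keep the first input and determine how far the second can be relaxed. The sign condition on the curvature can be replaced by the bound $\Ric\ge-Ce^{Cr}$, where $r$ is the distance from $\mu$. Our main result is a construction showing that, in dimension three or more, no faster growth is admissible. In these examples $\mu$ is the unique Fr\'echet mean of every truncation of the distribution, and yet the sample Fr\'echet means escape to infinity along a subsequence. We also give the corresponding thresholds for tails that are lighter by a power of the logarithm. Finally, in dimension four or more and with no curvature assumption, symmetry does not allow the first-moment condition to be replaced by any weaker condition on the law of $d(X_1,\mu)$. We are not aware of earlier results of either kind for Fr\'echet means with infinite first moment on manifolds with curvature of both signs.

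\section{The curvature threshold for Fr\'echet means}

Throughout, $M$ is a complete, connected, smooth Riemannian manifold of dimension $k\ge2$.

\begin{definition}\label{def:center}
A point $\mu\in M$ is a \emph{center} of $M$ if
\begin{enumerate}
\item[(a)] every geodesic through $\mu$ minimizes the distance between any two of its points, so that $\Exp_\mu$ is a diffeomorphism;
\item[(b)] the reflection $s_\mu(x)=\Exp_\mu\{-\Log_\mu(x)\}$ is an isometry.
\end{enumerate}
A random variable $X$ in $M$ is \emph{geodesically symmetric} about $\mu$ if $s_\mu(X)\overset{d}{=}X$.
\end{definition}

In the spaces treated by \citet{leejung}, every point is a center. We require this of one point only.
\begin{enumerate}
\item[(C)] The point $\mu$ is a center of $M$, and $X,X_1,X_2,\ldots$ are i.i.d.\ and geodesically symmetric about $\mu$.
\end{enumerate}
Write $|x|=d(x,\mu)$. Let $\overline X_n$ equal $X$ if $|X|\le n$, and $\mu$ otherwise. Put
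$$
\psi_m(x)=d^2(x,m)-|x|^2,\qquad F_n(m)=\frac1n\sum_{i=1}^n\psi_m(X_i),\qquad \overline F_n(m)=\EE\psi_m(\overline X_n).
$$
The sample Fr\'echet means are the minimizers of $F_n$. They exist but need not be unique, and every statement about $\mu_n$ below holds for every measurable choice. At the population level there is no ambiguity.

\begin{proposition}\label{prop:center}
Under Condition (C), $\mu$ is the unique minimizer of each $\overline F_n$, and also of $m\mapsto\EE\psi_m(X)$ if $\EE|X|<\infty$. Moreover, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$,
$$
\overline F_n(m)\ge c_\varepsilon(1+|m|)^2\quad\mbox{whenever } |m|\ge\varepsilon.
$$
\end{proposition}

The proof is in Appendix A. Together with Corollary 5.1 of \citet{schotz22}, Proposition~\ref{prop:center} shows that (C) and $\EE|X|<\infty$ imply $\mu_n\to\mu$ almost surely. For heavier tails we use the following conditions, indexed by $\gamma\ge1$:
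\begin{enumerate}
\item[(T$_\gamma$)] $n(\log n)^{1-1/\gamma}\,\PP(|X|>n)\to0$ as $n\to\infty$.
\end{enumerate}
Condition (T$_1$) is the Kolmogorov--Feller condition \eqref{eq:KF}. None of these conditions implies a finite first moment.

\begin{theorem}\label{thm:pos}
Under Condition (C), each of the following implies $\mu_n\toP\mu$.
\begin{enumerate}
\item[(i)] For some $\gamma\ge1$ and $C>0$, (T$_\gamma$) holds and $\Ric_x\ge-C\exp(C|x|^\gamma)$ for all $x\in M$.
\item[(ii)] The dimension is $k=2$, and (T$_1$) holds.
\end{enumerate}
Part (b) of Definition~\ref{def:center} is not needed for this theorem.
\end{theorem}

The next theorem shows that the growth rate in (i) is optimal, even if all sectional curvatures $\sec_x$ at $x$ are bounded from both sides.

\begin{theorem}\label{thm:neg}
Let $k\ge3$ and $\gamma\ge1$, and let $\kappa:[0,\infty)\to[1,\infty)$ be nondecreasing. Assume that
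$$
\limsup_{r\to\infty}\frac{\log\kappa(r)}{r}=\infty\quad\mbox{if }\gamma=1,\qquad
\lim_{r\to\infty}\frac{\log\kappa(r)}{r^\gamma}=\infty\quad\mbox{if }\gamma>1.
$$
Then there are a complete smooth metric on $\RR^k$, a point $\mu$ and a distribution such that (C) and (T$_\gamma$) hold, $|\sec_x|\le\kappa(|x|)$ for all $x$, and
$$
d(\mu_{n_l},\mu)\toP\infty
$$
along a deterministic sequence $n_l\to\infty$.
\end{theorem}

Taking $\gamma=1$ in the two theorems gives an exact criterion.

\begin{corollary}
Let $k\ge3$, and let $\kappa:[0,\infty)\to[1,\infty)$ be nondecreasing. Conditions (C) and \eqref{eq:KF} imply $\mu_n\toP\mu$ on all $k$-manifolds with $\Ric_x\ge-(k-1)\kappa(|x|)$ if and only if
$$
\log\kappa(r)=O(r)\quad\mbox{as } r\to\infty.
$$
The same criterion holds for the class of $k$-manifolds with $|\sec_x|\le\kappa(|x|)$.
\end{corollary}

If the curvature is unrestricted, the failure extends all the way to the first moment.

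\begin{theorem}\label{thm:any}
Let $k\ge4$, and let $\rho$ be any $[0,\infty)$-valued random variable with $\EE\rho=\infty$. Then there are a complete smooth metric on $\RR^k$, a point $\mu$ and a distribution such that (C) holds, $|X|\overset{d}{=}\rho$, and $d(\mu_{n_l},\mu)\toP\infty$ along a deterministic sequence $n_l\to\infty$.
\end{theorem}

A heuristic explains the exponential rate. Curvature of size $\kappa$ leaves room, within distance $r$ of $\mu$, for one point adapted to each sign pattern of about $\sqrt\kappa$ observations. If $t\PP(|X|>t)\approx\epsilon$, the $\sqrt\kappa$ largest observations contribute about $\epsilon\log\kappa$ to $n^{-1}\sum_i|X_i|$. Moving to the adapted point then lowers $F_n$ by about $r\epsilon\log\kappa$, at a cost of $r^2$. Since $\epsilon$ may tend to zero arbitrarily slowly, the balance is at $\log\kappa\asymp r$.

The proofs of Theorems~\ref{thm:neg} and \ref{thm:any}, in Appendices C and D, have three steps. We first draw a system of curves on the sphere of directions, with one hub for each sign pattern. We then turn the curves into shortcuts of a Riemannian metric. The difficulty is that no shortcut may shorten \emph{any} geodesic through $\mu$, although in dimension three the curves cross one another. Lastly, we choose the distribution so that, with high probability, one hub is closer than $\mu$ to all the large observations. The device of supplying one candidate minimizer for each possible sample is borrowed from lower bounds for empirical risk minimization \citep{shalev,feldman}.

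Theorem~\ref{thm:pos} is proved in Appendix B. Since $F_n$ need not be convex, we use the following uniform weak law, which does not require symmetry of the distribution.

\begin{lemma}\label{lem:uniform}
Let $\mu$ satisfy Definition~\ref{def:center}(a), and let $X,X_1,X_2,\ldots$ be i.i.d. Under (i) or (ii) of Theorem~\ref{thm:pos},
$$
\sup_{m\in M}\frac{|F_n(m)-\overline F_n(m)|}{(1+|m|)^2}\toP0.
$$
\end{lemma}

The manifolds in Theorem~\ref{thm:neg} must have positive curvature somewhere, because the tangent-space bound of \citet[Lemma 1]{leejung} holds on all Hadamard manifolds. We do not know whether they can be chosen without conjugate points, or whether the divergence can be arranged along the full sequence. We also leave open whether Theorem~\ref{thm:any} holds for $k=3$. It is false for $k=2$, by Theorem~\ref{thm:pos}(ii).

\section{Examples}

The first two examples are spaces where the weak law holds although they need not be Hadamard manifolds.

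\begin{example}[Manifolds without conjugate points]
Let $M$ be the universal cover of a closed manifold without conjugate points. Such a manifold can have regions of positive curvature, and even focal points \citep{gulliver}. All its geodesics are minimizing and its curvature is bounded. By Theorem~\ref{thm:pos}(i), $\mu_n\toP\mu$ for any $\mu\in M$ and any i.i.d.\ data that satisfy \eqref{eq:KF} and $\Log_\mu X\overset d=-\Log_\mu X$.
\end{example}

\begin{example}[Positive-definite matrices with Schatten metrics]
For $1<p<\infty$, give the positive-definite matrices of a fixed size the distance $d_p(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_p$, where $\|\cdot\|_p$ is the Schatten norm. Let $\mu=I$ and $s_\mu(A)=A^{-1}$. This metric is not Riemannian in general. However, the proof of Theorem~\ref{thm:pos}(i) uses only compactness of closed balls, the identity $|s_\mu(x)|=|x|$, inequality \eqref{eq:mid}, and a covering bound of the form \eqref{eq:cover}. Inequality \eqref{eq:mid} follows from $d_p(A,B)\ge\|\log A-\log B\|_p$ \citep{bhatia} and the strict convexity of $\|\cdot\|_p^2$. Compactness and the covering bound hold because $d_p$ is within a constant factor of the Riemannian distance $d_2$, which has bounded curvature. Hence the $d_p$-Fr\'echet means of i.i.d.\ data converge to $I$ in probability whenever $X\overset d=X^{-1}$ and \eqref{eq:KF} holds.
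\end{example}

The last example shows that a single radial distribution can behave in both ways.

\begin{example}
Suppose that (C) holds and that $\PP(|X|>t)$ is proportional to $1/(t\log t)$ for large $t$, as in Example 4 of \citet{leejung}. Then (T$_\gamma$) holds for every $\gamma$. So $\mu_n\toP\mu$ if $k=2$, or if $\Ric_x\ge-C\exp(|x|^C)$ for some $C$. The first moment is infinite, so Theorem~\ref{thm:any} provides a four-dimensional manifold and a symmetric distribution with this same tail for which the weak law fails.
\end{example}

\appendix

\section{Proof of Proposition 1}

\begin{proof}
We first show that
\begin{equation}\label{eq:mid}
e_m(x):=\tfrac12\{\psi_m(x)+\psi_m(s_\mu(x))\}>0\quad\mbox{for all } x\in M,\ m\ne\mu.
\end{equation}
This is clear for $x=\mu$, so let $x\ne\mu$. By Definition~\ref{def:center}(a), $d(x,m)+d(s_\mu(x),m)\ge2|x|$. Hence $e_m(x)\ge0$, with equality only if $m$ is a midpoint of $s_\mu(x)$ and $x$. In that case, follow minimizing segments from $s_\mu(x)$ to $m$ to $x$, and continue beyond $x$ along the geodesic from $\mu$. This curve is minimizing, so it is a geodesic. It therefore coincides with the geodesic through $\mu$, and $m=\mu$.

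By symmetry, $\overline F_n(m)=\EE e_m(\overline X_n)$, and $\EE\psi_m(X)=\EE e_m(X)$ if $\EE|X|<\infty$. This proves uniqueness. Now fix $a$ with $\PP(|X|\le a)>0$, and put $D(m)=\EE[e_m(X)1_{|X|\le a}]$. The function $D$ is continuous and positive away from $\mu$, and $D(m)\ge\PP(|X|\le a)(|m|^2-2a|m|)$. So $D(m)/(1+|m|)^2$ is bounded away from zero on $\{|m|\ge\varepsilon\}$. Finally, $\overline F_n\ge D$ for $n\ge a$.
\end{proof}

\section{Proofs of Theorem 1 and Lemma 1}

In case (ii), set $\gamma=1$. Let $P$ be the law of $X$ and $P_n$ the empirical measure. Put $q_m(x)=\psi_m(x)-|m|^2$. The triangle inequality gives $|q_m(x)|\le2|x||m|$. Define
$$
V(t)=1+\EE[|X|^21_{|X|\le t}],\qquad Z_n(r,t)=\sup_{|m|\le r}\big|(P_n-P)(q_m1_{|x|\le t})\big|.
$$
Suprema over $m$ are measurable, by continuity in $m$.

\begin{lemma}\label{lem:max}
Under the assumptions of Lemma~\ref{lem:uniform}, there is $A\ge1$ such that
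$$
\EE Z_n(r,t)\le \exp(Ar^\gamma)\{V(t)/n\}^{1/2}\quad\mbox{for all } r\ge1,\ t\ge0,\ n\ge1.
$$
\end{lemma}

\begin{proof}
The class $\mathcal F=\{\psi_m1_{|x|\le t}:|m|\le r\}$ has the envelope $\Phi(x)=2r(|x|+r)1_{|x|\le t}$, and $\|\Phi\|_{L_2(P)}\le4r^2V(t)^{1/2}$. Theorem 2.14.1 of \citet{vw} states that
$$
\EE\sup_{\phi\in\mathcal F}|(P_n-P)\phi|\le \frac{C\mathcal J\|\Phi\|_{L_2(P)}}{\sqrt n},\qquad
\mathcal J=\sup_Q\int_0^1\sqrt{1+\log N(\varepsilon\|\Phi\|_{L_2(Q)},\mathcal F,L_2(Q))}\,d\varepsilon.
$$
Here $C$ is universal, $N$ denotes a covering number, and $Q$ ranges over finitely supported probability measures. Replacing $\psi_m$ by $q_m$ adds at most $r^2n^{-1/2}$. It thus suffices to prove $\mathcal J\le\exp(A'r^\gamma)$ for a constant $A'$.

\textbf{Case (i).} For $|m|,|m'|\le r$ we have $|\psi_m-\psi_{m'}|1_{|x|\le t}\le\Phi\,d(m,m')$. So it is enough to cover the ball $B_r=\{|m|\le r\}$. On $B_{4r}$ we have $\Ric\ge-(k-1)\Lambda^2$, with $\Lambda=\exp(C'r^\gamma)$. For $m\in B_r$, the ball of radius $3r$ about $m$ contains $B_{r+1}$ and lies in $B_{4r}$. Apply the Bishop--Gromov inequality to the disjoint balls of radius $\varepsilon/2$ about a maximal $\varepsilon$-separated subset of $B_r$. Using $y\le\sinh y\le ye^y$, we get
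\begin{equation}\label{eq:cover}
\log N(\varepsilon,B_r,d)\le k\log(6r/\varepsilon)+3kr\exp(C'r^\gamma),\qquad 0<\varepsilon\le1.
\end{equation}
This gives the required bound on $\mathcal J$.

\textbf{Case (ii).} We show that the subgraphs of $\mathcal F$ shatter no five points. Then $\mathcal J$ is bounded by a universal constant \citep[Theorem 2.6.7]{vw}. The argument is the known one for balls in planar graphs \citep{chepoi}.

If five points were shattered, there would be $x_1,\ldots,x_5\in M$, radii $r_1,\ldots,r_5$, and for each pair $\{i,j\}$ a point $m_{ij}$, such that $d(x_a,m_{ij})\le r_a$ exactly when $a\in\{i,j\}$. Join $x_i$ to $x_j$ by two minimizing segments that meet at $m_{ij}$. This maps the complete graph $K_5$ continuously into $M\cong\RR^2$. By the van Kampen--Flores theorem \citep[Section 5.1]{matousek}, two edges without a common vertex have intersecting images. After relabeling, the segments $[x_1,m_{12}]$ and $[x_3,m_{34}]$ meet. Switching segments at a common point gives the contradiction
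$$
r_1+r_3<d(x_1,m_{34})+d(x_3,m_{12})\le d(x_1,m_{12})+d(x_3,m_{34})\le r_1+r_3 .
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $G(t)=\PP(|X|>t)$ and $\beta=1-1/\gamma$. By (T$_\gamma$) and monotonicity, $t(\log t)^\beta G(t)\to0$ as $t\to\infty$. Since $V(t)\le1+2\int_0^tsG(s)\,ds$, it follows that
$$
\delta_n:=\sup_{t\ge\sqrt n}\frac{V(t)}t\to0,\qquad
\eta_n:=\sup_{t\ge\sqrt n}tG(t)=o\{(\log n)^{-\beta}\},\qquad
\int_0^nG(t)\,dt=o\{(\log n)^{1/\gamma}\}.
$$
We truncate at a level that depends on the size of $m$. For an integer $r\ge1$, let $t_r=n\exp(-4Ar^\gamma)$ if this number is at least $\sqrt n$, and let $t_r=0$ otherwise. Put $W_r=P_n(|x|1_{t_r<|x|\le n})$.

With probability at least $1-nG(n)$, all of $|X_1|,\ldots,|X_n|$ are at most $n$. On this event, $F_n(m)-\overline F_n(m)=(P_n-P)(q_m1_{|x|\le n})$. Taking $r=\lfloor|m|\rfloor+1$, we obtain
\begin{equation}\label{eq:three}
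\sup_m\frac{|F_n(m)-\overline F_n(m)|}{(1+|m|)^2}
\le\sum_{r\ge1}Z_n(r,t_r)+2\sup_{r\ge1}\frac{|W_r-\EE W_r|}r+4\sup_{r\ge1}\frac{\EE W_r}r.
\end{equation}

Since $Z_n(r,0)=0$, Lemma~\ref{lem:max} bounds the expectation of the first term by $\delta_n^{1/2}\sum_r\exp(-Ar^\gamma)\to0$. Next, $\operatorname{Var}W_r\le V(n)/n\le\delta_n$. So the supremum in the second term has second moment at most $\delta_n\sum_rr^{-2}\to0$.

For the third term, use $\EE W_r\le t_rG(t_r)+\int_{t_r}^nG(t)\,dt$. If $t_r>0$, then $r^\gamma\le\log n$, and
$$
\EE W_r/r\le\eta_n(1+4Ar^\gamma)/r\le5A\eta_n(\log n)^\beta\to0.
$$
If $t_r=0$, then $8Ar^\gamma>\log n$, and $\EE W_r/r\le(8A/\log n)^{1/\gamma}\int_0^nG(t)\,dt\to0$. Both bounds are uniform in $r$. Hence the right-hand side of \eqref{eq:three} tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Fix $\varepsilon>0$. By Proposition~\ref{prop:center} and Lemma~\ref{lem:uniform}, with probability tending to one, $F_n(m)>0=F_n(\mu)$ for all $|m|\ge\varepsilon$. On this event $|\mu_n|<\varepsilon$. Neither proof used Definition~\ref{def:center}(b).
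\end{proof}

\section{Construction of the manifolds}

Let $\Sp=S^{k-1}$ be the unit sphere with its angular distance. We write points of $\RR^k$ in polar coordinates $(t,\theta)$ and call $t$ the \emph{height}. Our metrics have the form
\begin{equation}\label{eq:metric}
g=dt^2+f(t,\theta)^2g_{\Sp}.
\end{equation}
The factor $f$ will be very large except near certain curves on $\Sp$, each placed at its own height. A short path can then change direction appreciably only along these curves, and it must move vertically to pass from one to another. We first describe this structure combinatorially.

A \emph{cell} $v$ is a nonempty compact set $A_v\subset\Sp$ together with an integer \emph{level} $h(v)\ge5$. Cells of level $5$ are \emph{hubs}. The antipode of $v$ has the set $-A_v$ and the same level. A \emph{chain} is a sequence of cells $v_0,\ldots,v_N$ in which consecutive sets intersect. Its \emph{climb} is $\sum_{i=1}^N\{h(v_i)-h(v_{i-1})\}^+$. For an integer $H\ge4$, let $J=\{\pm1,\ldots,\pm H\}$. A \emph{pattern} is a set $\sigma\subset J$ that contains exactly one of $j$ and $-j$ for each $j$.

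\begin{definition}
A \emph{diagram} with parameters $H\ge4$ and $0<\omega\le\lambda\le1$ is a finite family of cells with the following properties.
\begin{enumerate}
\item[(D1)] The family is closed under antipodes and uses at most $2H$ levels. Any two of its sets that are disjoint are at distance more than $3\omega$.
\item[(D2)] Every chain $v_0,\ldots,v_N$ with $A_{v_0}\cap(-A_{v_N})\ne\emptyset$ contains a hub $v_q$ such that the climbs of $v_0,\ldots,v_q$ and of $v_N,v_{N-1},\ldots,v_q$ add up to at least $6$.
\item[(D3)] There are points $\xi_j\in\Sp$ ($j\in J$) with $\xi_{-j}=-\xi_j$, and a point $\theta_\sigma\in\Sp$ for each pattern, such that the following holds whenever $j\in\sigma$. Some curve from $\xi_j$ to $\theta_\sigma$ runs successively through the sets of a chain with climb at most $2$. The last cell of this chain is its only hub. The last piece of the curve has length at most $5\lambda$, and the other pieces have total length at most $5$.
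\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:diagram}
Let $H\ge4$.
\begin{enumerate}
\item[(a)] If $k\ge3$, then for every integer $T\ge7$ there is a diagram with $\lambda=2^{-H}$ and $\omega=2^{-H-4}$ whose levels other than $5$ lie in $[T+2,T+2H+6]$.
\item[(b)] If $k\ge4$, there is a diagram with $\lambda=1$ whose only levels are $5$ and $11$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign to the $2^H$ patterns distinct numbers $x_\sigma\in(1,2)$, spaced $2^{-H}$ apart.

(a) We work in a great two-sphere, with longitude $x\in\RR/2\pi\mathbb Z$ and latitude $y$. The antipodal map is $(x,y)\mapsto(x+\pi,-y)$. Let $y_0=2^{-H}$, and $y_i=(i+\frac12)/H$ for $1\le i\le H$. The \emph{eastern} cells are the following, for all patterns $\sigma$ and all $j\in J$:
\begin{center}
\begin{tabular}{lll}
\hline
cell & set & level\\
\hline
hub $\sigma$ & $\{x_\sigma\}\times[-y_0,y_0]$ & $5$\\
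row $j$ & $[0,3]\times\{j/H\}$ & $T+2|j|$\\
lane $(\sigma,j)$, $j\in\sigma$ & $\{x_\sigma\}\times\operatorname{sgn}(j)[y_{|j|-1},y_{|j|}]$ & $T+2|j|+2$\\
lane $(\sigma,j)$, $j\notin\sigma$ & $\{x_\sigma\}\times\operatorname{sgn}(j)[y_{|j|-1},y_{|j|}]$ & $T+2|j|+4$\\
\hline
\end{tabular}
\end{center}
Their antipodes are the \emph{western} cells. In addition, for $1\le j\le H$, \emph{bridge} $j$ is $[3,\pi]\times\{j/H\}$ at level $T+2H+6$, and bridge $-j$ is its antipode.

Two distinct eastern cells meet only if they are consecutive on one meridian, or if they are row $j$ and a lane $(\sigma,j)$. Eastern and western cells do not meet. For each $j\in J$, bridge $j$ meets exactly two other cells: row $j$ and the antipode of row $-j$.

There are $H+4\le2H$ levels. Disjoint sets are separated by at least $2^{-H}$ in latitude or in longitude, and all sets lie in $\{|y|\le9/8\}$. As $(2/\pi)\cos(9/8)>1/4$, their distance is at least $2^{-H-2}>3\omega$. This proves (D1).

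For (D3), let $\xi_j$ be the midpoint of bridge $j$, and let $\theta_\sigma=(x_\sigma,0)$. If $j\in\sigma$, pass through bridge $j$, row $j$, the lanes $(\sigma,j),\ldots,(\sigma,\operatorname{sgn}j)$, and hub $\sigma$. The level rises only once, by $2$, on leaving the row. The curve has length $\lambda$ in the hub and at most $\pi+9/8<5$ before it.

For (D2), note that the union of the sets in such a chain is connected and contains two antipodal points. It therefore meets the equator, so the chain contains a hub $v_q$. By symmetry we may assume that $v_q$ is the eastern hub $\sigma$. Define
$$
\Psi(v)=\begin{cases}
0&\mbox{for hub $\sigma$ and the lanes $(\sigma,j)$, $j\in J$},\\
2&\mbox{for all other eastern lanes, and for row $j$ and bridge $j$ with $j\in\sigma$},\\
4&\mbox{for row $j$ and bridge $j$ with $j\notin\sigma$},\\
6&\mbox{for all other eastern hubs and all western cells}.
\end{cases}
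$$
We claim that
\begin{equation}\label{eq:pot}
\Psi(v)-\Psi(v')\le\{h(v')-h(v)\}^+\quad\mbox{whenever } A_v\cap A_{v'}\ne\emptyset.
\end{equation}
There are four kinds of steps $v\to v'$ along which $\Psi$ decreases. From another eastern hub to one of its lanes, and from a western row to a bridge, the level rises by at least $6$. From row $j$ to lane $(\sigma,j)$, it rises by exactly $\Psi(v)$. From a row to a lane of another pattern, it rises by at least $2$, while $\Psi$ drops by at most $2$. This proves \eqref{eq:pot}.

Summing \eqref{eq:pot} shows that the two climbs add up to at least $\Psi(v_0)+\Psi(v_N)$. If $v_0$ or $v_N$ is western, this is at least $6$. Otherwise, $A_{v_0}\cap(-A_{v_N})\neq\emptyset$ forces one of them to be a bridge, say bridge $-j$, and the other to be row $j$ or bridge $j$. The sum is then $2+4=6$.

(b) On a great three-sphere, use the $1$-Lipschitz coordinates
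$$
(x,y,z)\mapsto(\cos z\cos y\cos x,\ \cos z\cos y\sin x,\ \cos z\sin y,\ \sin z).
$$
The antipodal map is $(x,y,z)\mapsto(x+\pi,-y,-z)$. For $j\in J$, let \emph{ring} $j$ be the circle $\{y=j/H,\ z=0\}$, at level $11$. Let hub $\sigma$ be the curve
$$
x=x_\sigma,\qquad |y|\le1,\qquad z=\min\big\{1,\min_{j\in\sigma}|y-j/H|\big\},
$$
and include the antipodes of these hubs. The hubs are pairwise disjoint, and so are the rings. Hub $\sigma$ meets ring $j$ exactly when $j\in\sigma$, and its antipode meets ring $j$ exactly when $j\notin\sigma$.

Property (D1) holds for small $\omega$. For (D3), take $\xi_j$ on ring $j$ with $\xi_{-j}=-\xi_j$, and let $\theta_\sigma$ be the point of hub $\sigma$ with $y=0$. The chain consisting of ring $j$ and hub $\sigma$ has climb $0$, and the two pieces have lengths at most $\pi$ and $\sqrt2$.

For (D2), observe that a ring is disjoint from its antipode. The same is true of the union of a hub and the rings that it meets. So a chain as in (D2) contains two different hubs. Between them it steps from a hub to a ring, which is a climb of $6$. Take $v_q$ to be the later hub.
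\end{proof}

We now define the metric. Suppose that for each \emph{stage} $l\ge1$ we are given a number $c_l$ and a diagram with parameters $(H_l,\lambda_l,\omega_l)$ and points $\xi^l_j$. Put
$$
u_l=20c_l,\qquad\tau_l=\frac1{2H_l},\qquad a_l=1+u_l\max_vh(v),\qquad a_0=0,
$$
where the maximum is over the cells of stage $l$. Assume that
\begin{equation}\label{eq:growth}
c_1\ge32,\qquad c_{l+1}\ge16a_l/\omega_l.
\end{equation}
Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The background factor is
$$
f_0(t)=e^{w(t)}\sinh t,\qquad w(t)=\sum_{l\ge1}\vartheta(t-c_l)\log(4/\omega_l).
$$

For each level $h$ used at stage $l$, call $[u_lh-\tau_l,u_lh+\tau_l]$ a \emph{slab} of stage $l$. The slabs are disjoint. Those of stage $l$ lie in $(c_l,a_l)$ and have total length at most $2$.

Let $U$ be the union of the sets of level $h$ at stage $l$. Choose an even smooth function $\chi_U:\Sp\to[0,1]$ that equals $1$ on $U$, vanishes at distance at least $\omega_l$ from $U$, and satisfies $|\nabla^i\chi_U|\le C\omega_l^{-i}$ for $i=1,2$. Convolving the indicator of the $\omega_l/2$-neighborhood of $U$ with a radial kernel of radius $\omega_l/4$ gives such a function. Here and below, $C$ depends only on $k$. Fix also a smooth $\zeta:\RR\to[0,1]$, supported in $(-1,1)$, with $\zeta(0)=1$. On the slab, set
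\begin{equation}\label{eq:f}
\log f=(1-\chi)\log f_0+\chi\log c^*,\qquad \chi(t,\theta)=\zeta\Big(\frac{t-u_lh}{\tau_l}\Big)\chi_U(\theta),
\end{equation}
where $c^*=c_l/\lambda_l$ if $h=5$, and $c^*=c_l$ otherwise. Outside all slabs, set $f=f_0$.

On a slab of stage $l$ we have $f_0\ge4t/\omega_l\ge c^*$, and so $f\ge c^*\ge c_l$. On such a slab, $f=f_0$ outside the closed \emph{boxes}
$$
Q_v=\{(t,\theta):|t-u_lh(v)|\le\tau_l,\ \operatorname{dist}(\theta,A_v)\le\omega_l\}.
$$

\begin{lemma}\label{lem:metric}
The metric \eqref{eq:metric} is smooth and complete, and it has the following properties.
\begin{enumerate}
\item[(a)] The origin $\mu$ is a center, and $|(t,\theta)|=t$.
\item[(b)] For each stage $l$ and each pattern $\sigma$ of that stage, there is a point $m_\sigma$ with $|m_\sigma|=5u_l$ such that
$$
d\big((R,\xi^l_j),m_\sigma\big)\le R-u_l/2\quad\mbox{for all } j\in\sigma,\ R\ge a_l.
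$$
\item[(c)] At heights $t\le c_1-1$, $\sec=-1$. At heights in $[c_l-1,c_l]$, $|\sec|\le C\log^2(4/\omega_l)$. On a slab of stage $l$,
$$
|\sec|\le C\{t+w(t)\}^2\{H_l^2+(f\omega_l)^{-2}\}.
$$
At all other heights, $|\sec|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The metric is hyperbolic near the origin, hence smooth. The distance from the origin is $t$, so the metric is complete and the radial lines are geodesics. Since $f$ is even in $\theta$, the map $s_\mu(t,\theta)=(t,-\theta)$ is an isometry.

(a) Suppose that a smooth path $\Gamma(s)=(t(s),\theta(s))$ from $(R,\theta_0)$ to $(R,-\theta_0)$ has length less than $2R$. Let $t_0$ be its least height. Then $0<t_0\le R$.

Let $\phi$ be a function on $[t_0,\infty)$, and let $0<p\le\inf\phi$. Wherever $f\ge\phi$, the Cauchy--Schwarz inequality gives
$$
\|\dot\Gamma\|\ge p|\dot\theta|+\sqrt{1-p^2/\phi^2}\,|\dot t|.
$$
Elsewhere the same bound holds without the first term. The path crosses each height in $(t_0,R)$ at least twice. Let $\alpha=\int|\dot\theta|$ be the angular length of a part of $\Gamma$ on which $f\ge\phi$. Integrating, and comparing with $2R$, we get
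\begin{equation}\label{eq:clairaut}
p\alpha<2t_0+2\int_{t_0}^\infty\Big(1-\sqrt{1-p^2/\phi(t)^2}\Big)dt.
\end{equation}
We shall use $y/2\le1-\sqrt{1-y}\le y$ for $0\le y\le1$, together with
\begin{equation}\label{eq:elem}
t\int_t^\infty\frac{ds}{\sinh^2s}=\frac{2t}{e^{2t}-1}\le\frac18\quad(t\ge2),\qquad\qquad\sum_{i\ge l}\frac2{c_i^2}\le\frac4{c_l^2}.
\end{equation}

\textbf{Case I:} $a_{l-1}\le t_0\le c_l$ for some $l$. Let $\phi=c_i$ on the slabs of each stage $i\ge l$, and $\phi(t)=\sinh t$ elsewhere. Then $f\ge\phi\ge t_0$ along the whole path. So \eqref{eq:clairaut} holds with $p=t_0$ and $\alpha\ge\pi$.

Put $t_1=\max(t_0,2)\le c_l$. By \eqref{eq:elem}, $t_1\int_{t_1}^\infty\phi^{-2}\le1/8+4/c_l\le1/2$. Hence
$$
\int_{t_1}^\infty\Big(1-\sqrt{1-t_0^2/\phi^2}\Big)dt\le\frac{t_0^2}{2t_1}\le\int_{t_1}^\infty\Big(1-\sqrt{1-t_0^2/t^2}\Big)dt.
$$
On $[t_0,t_1]$ the same comparison holds pointwise, since $\sinh t\ge t$. The integral in \eqref{eq:clairaut} is therefore at most
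$$
\int_{t_0}^\infty\Big(1-\sqrt{1-t_0^2/t^2}\Big)dt=\Big(\frac\pi2-1\Big)t_0.
$$
Thus \eqref{eq:clairaut} gives $\pi t_0<\pi t_0$, a contradiction.

\textbf{Case II:} $c_l<t_0<a_l$ for some $l$. Write $\omega=\omega_l$ and $u=u_l$. In this case, ``box'' means a box of stage $l$. Let $\phi=c_i$ on the slabs of each stage $i>l$, and $\phi(t)=(4/\omega)\sinh t$ elsewhere. Then $f\ge\phi$ on the part of $\Gamma$ outside the boxes. Let $\alpha$ be the angular length of this part. By \eqref{eq:growth} we may take $p=4t_0/\omega$. By \eqref{eq:growth} and \eqref{eq:elem},
$$
t_0\int_{t_0}^\infty\phi^{-2}\le\frac{\omega^2}{128}+\frac{4a_l}{c_{l+1}^2}\le\frac{\omega^2}{16}.
$$
So \eqref{eq:clairaut} gives $\alpha<2t_0/p+2p\int_{t_0}^\infty\phi^{-2}\le\omega$. In particular, $\Gamma$ meets a box, since its total angular length is at least $\pi$.

We extract a chain from $\Gamma$. Let $s_0$ be the first time at which $\Gamma$ is in a box, and call that box $Q_{v_0}$. Given $v_i$, let $s_i'$ be the last time in $Q_{v_i}$. Stop if no box is visited after $s_i'$. Otherwise, let $s_{i+1}$ be the infimum of the times after $s_i'$ at which a box is visited. There are finitely many boxes, so this is also the infimum of such times for one particular box $Q_{v_{i+1}}$. That box is closed, so it contains $\Gamma(s_{i+1})$. The cells obtained are distinct, and the process ends at some $v_N$.

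The path is outside the boxes before $s_0$, strictly between $s_i'$ and $s_{i+1}$, and after $s_N'$. Hence
$$
\operatorname{dist}(A_{v_i},A_{v_{i+1}})\le2\omega+\alpha<3\omega,\qquad
\operatorname{dist}(A_{v_0},-A_{v_N})\le2\omega+\alpha<3\omega.
$$
By (D1), $v_0,\ldots,v_N$ is a chain to which (D2) applies. Let $v_q$ be the hub that (D2) provides.

We have $|t(s_i)-uh(v_i)|\le1$. So a rise of $j\ge1$ levels between consecutive cells is a rise in height of at least $j(u-2)$. The upward variation of $t(s)$ before $s_q$ and its downward variation after $s_q$ therefore add up to at least $6(u-2)$. The length of $\Gamma$ is at least the total variation of $t(s)$, which is at least
$$
2\{R-t(s_q)\}+12(u-2)\ge2R-2(5u+1)+12(u-2)=2R+2u-26>2R.
$$
This contradiction proves (a).

(b) Let $m_\sigma=(5u_l,\theta_\sigma)$. Starting from $(R,\xi_j^l)$, follow the curve in (D3). Traverse its piece in $A_v$ at height $u_lh(v)$, and move vertically between pieces. The vertical moves have total length at most $(R-5u_l)+2\cdot2u_l=R-u_l$. On the horizontal pieces $f=c^*$, so their total length is at most $5c_l+5\lambda_l\cdot c_l/\lambda_l=u_l/2$.

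(c) Let $\varphi=\log f$, and let $\nabla$ denote differentiation on the unit sphere. The level sets of $t$ have metric $e^{2\varphi}g_\Sp$ and shape operator $\varphi_t\,\mathrm{Id}$. The radial curvature equation, the Codazzi and Gauss equations, and the formula for a conformal change of metric give
$$
|\sec|\le C\big\{|\varphi_{tt}|+\varphi_t^2+f^{-1}|\nabla\varphi_t|+f^{-2}(1+|\nabla\varphi|^2+|\nabla^2\varphi|)\big\}.
$$
The bound on $[c_l-1,c_l]$ follows directly. On a slab, $w$ is constant, $0\le\log(f_0/c^*)\le t+w(t)$, and the first two derivatives of $\log f_0$ are bounded by $2$. Each derivative of $\chi$ in $t$ contributes a factor $CH_l$, and each derivative in $\theta$ contributes a factor $C/\omega_l$. Substituting \eqref{eq:f} gives the bound on slabs.

At all other heights, $f=e^w\sinh t$ with $w\ge0$ locally constant. The sectional curvatures then lie between $-f''/f=-1$ and $(1-f'^2)/f^2\in[-\coth^2t,-1]$. Both values equal $-1$ when $w=0$, and $\coth^2t\le2$ for $t\ge c_1-1$.
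\end{proof}

\section{Proofs of Theorems 2 and 3}

Consider a manifold from Appendix C, a random variable $\rho\ge0$, and disjoint intervals $I_l=[b_l,b_l']$ with $b_l\ge a_l$. Define $X=(\rho,\Theta)$ as follows. Given $\rho\in I_l$, let $\Theta=\xi_j^l$, where the index $j$ is uniform on $\{\pm1,\ldots,\pm H_l\}$. Given any other value of $\rho$, let $\Theta$ be uniform on $\Sp$. Then $|X|=\rho$, and i.i.d.\ copies $X_i=(\rho_i,\Theta_i)$ satisfy (C).

\begin{lemma}\label{lem:escape}
Let $n_l$ be positive integers, and put $S_l=n_l^{-1}\sum_{i\le n_l}\rho_i1_{\rho_i\in I_l}$. Suppose that, as $l\to\infty$,
\begin{equation}\label{eq:escape}
n_l\PP(\rho>b_l')\to0,\qquad
\frac{\{n_l\PP(\rho\in I_l)\}^2}{H_l}\to0,\qquad
\frac{S_l}{u_l+\EE[\rho1_{\rho<b_l}]}\toP\infty.
\end{equation}
Then, with probability tending to one, every minimizer $m$ of $F_{n_l}$ satisfies $|m|>u_l/8$. In particular, $d(\mu_{n_l},\mu)\toP\infty$.
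\end{lemma}

\begin{proof}
Put $S_l'=n_l^{-1}\sum_{i\le n_l}\rho_i1_{\rho_i<b_l}$. With probability tending to one, the first $n_l$ observations have three properties: no radius exceeds $b_l'$; no two observations with radii in $I_l$ have opposite indices; and $S_l'+u_l\le S_l/50$. The first two follow from \eqref{eq:escape} by union bounds. The third follows from \eqref{eq:escape} and Markov's inequality for $S_l'$.

On this event, one pattern $\sigma$ contains the indices of all observations with radii in $I_l$. For these observations, Lemma~\ref{lem:metric}(b) gives $\psi_{m_\sigma}(X_i)\le-u_l\rho_i+u_l^2/4$. For the others, $\psi_{m_\sigma}(X_i)\le10u_l\rho_i+25u_l^2$ by the triangle inequality. Thus
$$
F_{n_l}(m_\sigma)\le-u_lS_l+10u_lS_l'+25u_l^2\le-u_lS_l/2.
$$
If $|m|\le u_l/8$, then $F_{n_l}(m)\ge-2|m|(S_l+S_l')>-u_lS_l/2$, so $m$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
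Let $\beta=1-1/\gamma$ and $n_0=1$. We choose the stages recursively.

\textbf{The metric.} For an integer $c_l$, put
$$
L_l=\lceil(l^2c_l)^\gamma\rceil,\qquad H_l=8^{L_l},\qquad\epsilon_l=l^{-1}L_l^{-\beta}.
$$
Since $\kappa$ is nondecreasing and $\limsup r^{-\gamma}\log\kappa(r)=\infty$, there are arbitrarily large $c_l$ with
\begin{equation}\label{eq:k1}
\kappa(c_l-1)\ge H_l^5.
\end{equation}
We take one that satisfies \eqref{eq:growth} and is large enough, in terms of $k$, $\kappa$, $l$ and the earlier stages, for the estimates below. Next, choose an integer $T_l\ge H_l$ with
\begin{equation}\label{eq:k2}
\kappa(T_l)\ge5^{H_l}T_l^2.
\end{equation}
This is possible because $\limsup r^{-1}\log\kappa(r)=\infty$. If $\gamma>1$, then $\kappa(r)\ge e^r$ for all large $r$, and we take $T_l=H_l^2$. At stage $l$ we use the diagram of Lemma~\ref{lem:diagram}(a) with $H=H_l$ and $T=T_l$. For large $c_l$ we have $a_l\le H_lT_l$, and $w\le3H_l$ on $[0,a_l]$.

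We now apply Lemma~\ref{lem:metric}(c). On the slab of level $5$, we have $t\le H_l$ and $f\omega_l\ge c_l\omega_l/\lambda_l=c_l/16\ge1$. So on this slab, and on $[c_l-1,c_l]$, \eqref{eq:k1} gives
$$
|\sec|\le CH_l^4\le H_l^5\le\kappa(t).
$$
On the other slabs of stage $l$, we have $T_l\le t\le H_lT_l$ and $f\ge1$. So \eqref{eq:k2} gives
$$
|\sec|\le C4^{H_l}H_l^2T_l^2\le5^{H_l}T_l^2\le\kappa(t).
$$
At the remaining heights, $|\sec|\le\kappa(t)$ because $\kappa\ge1$ and $\kappa(c_1-1)\ge2$.

\textbf{The distribution.} At stage $l$, choose also an integer $n_l$ such that
\begin{equation}\label{eq:n}
b_l:=\epsilon_ln_l2^{-L_l}\ge\max\{a_l,4^ln_{l-1}^2\},
\end{equation}
and set $b_l'=n_l$. If $\gamma=1$, any large $n_l$ will do. If $\gamma>1$, we take $n_l=H_l^5$. This satisfies \eqref{eq:n} for large $c_l$, because $a_l\le H_l^3$ and $\epsilon_l2^{-L_l}\ge L_l^{-2}2^{-L_l}\ge1/H_l$. The intervals $I_l=[b_l,n_l]$ are disjoint. Define
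$$
\PP(\rho=\epsilon_ln_l2^{-i})=2^i/n_l\qquad(l\ge1,\ 1\le i\le L_l),
$$
and put the remaining mass at $0$. This is a probability distribution, since
\begin{equation}\label{eq:mass}
\PP(\rho\in I_l)\le2^{L_l+1}/n_l=2\epsilon_l/b_l\le2\cdot4^{-l}n_{l-1}^{-2}.
\end{equation}

By \eqref{eq:mass}, $\PP(\rho>n_l)\le n_l^{-2}$. An atom at a point $r\in I_l$ has mass $\epsilon_l/r$. Summing a geometric series, we find for $n_{l-1}\le t<n_l$ that
$$
t(\log t)^\beta\,\PP(\rho>t)\le(\log n_l)^\beta(2\epsilon_l+1/n_l).
$$
The right-hand side tends to zero, because either $\beta=0$ or $\log n_l\le11L_l$. Hence (T$_\gamma$) holds.

It remains to check \eqref{eq:escape}. The first quantity there is at most $1/n_l$, and the second is at most $4^{L_l+1}/8^{L_l}$. For the third,
$$
\EE S_l=\epsilon_lL_l=L_l^{1/\gamma}/l\ge lc_l,\qquad
\operatorname{Var}S_l\le\epsilon_l^2\sum_{i\ge1}2^{-i}\le1,
$$
while $u_l+\EE[\rho1_{\rho<b_l}]=20c_l+\sum_{i<l}\epsilon_iL_i\le21c_l$ for large $c_l$. Chebyshev's inequality gives the third condition, and Lemma~\ref{lem:escape} completes the proof.
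\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We use the diagrams of Lemma~\ref{lem:diagram}(b). For these, $a_l=11u_l+1$ does not depend on $H_l$, so $H_l$ can be chosen last. Let $n_0=1$ and $b_0'=0$.

At stage $l$, choose $c_l$ as in \eqref{eq:growth}, and then $b_l>\max(a_l,b_{l-1}')$. Since $\EE[\rho1_{\rho\ge b_l}]=\infty$, the strong law for nonnegative variables provides $n_l>n_{l-1}$ with
$$
\PP\Big(\frac1{n_l}\sum_{i\le n_l}\rho_i1_{\rho_i\ge b_l}\ge l(u_l+b_l)\Big)\ge1-\frac1l.
$$
Choose $b_l'>b_l$ with $n_l\PP(\rho>b_l')\le1/l$, and put $H_l=n_l^3$. The first two conditions in \eqref{eq:escape} are then immediate. The third holds because $\EE[\rho1_{\rho<b_l}]\le b_l$, and $S_l\ge l(u_l+b_l)$ with probability at least $1-2/l$. The theorem follows from Lemma~\ref{lem:escape}.
\end{proof}

\end{document}
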